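# Simultaneous singular value decomposition: a dimension-free error bound from trace norm residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real rectangular matrices $X_1,\dots,X_d$ can be diagonalized by one pair of orthogonal transformations exactly when all the products $X_i^TX_j$ and $X_iX_j^T$ are symmetric. We prove a global error bound for this criterion: if the equations hold up to $\rho$ in the trace norm, then one pair diagonalizes all the matrices up to $c_d\sqrt\rho$ in the operator norm, where $c_d$ depends only on $d$. More generally, any $d$ bounded self-adjoint operators on a separable Hilbert space whose commutators have trace norm at most $\rho$ lie within $c_d\sqrt\rho$, in the operator norm, of commuting self-adjoint operators. The exponent is optimal. For three or more complex Hermitian matrices, the trace norm cannot be replaced by an essentially weaker unitarily invariant norm. The proof rests on the superharmonicity of a perturbation determinant.

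**Key words and phrases:** singular values, simultaneous diagonalization, error bound, almost commuting matrices, trace norm, polar decomposition, superharmonic function.

**AMS Subject Classification.** Primary 15A18, 47A55; Secondary 15A27, 47B47, 31B05, 90C31.

## 1 Introduction

A classical criterion [20] says that real $n\times m$ matrices $X_1,\dots,X_d$ can be brought to diagonal form by a single pair of orthogonal transformations if and only if

$$X_iX_j^T=X_jX_i^T\quad\text{and}\quad X_i^TX_j=X_j^TX_i\qquad\text{for all } i,j. \tag{1}$$

These equations underlie the variational theory of singular values. For two matrices, Lewis and Sendov show that they describe the normal space to an orbit, and use them to diagonalize a subgradient together with its base point [13, Theorem 3.4, Lemma 4.3, Theorem 7.1]. Their Remark 4.4 discusses larger sets of matrices. Computed or measured matrices satisfy (1) only approximately, so one wants to know whether a small residual places them near an exact solution, however large the matrices are.

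Our main result answers this question. Write $\|\cdot\|$ for the largest singular value and $\|\cdot\|_1$ for the sum of the singular values, and put

$$\rho=\max_{i,j}\big(\|X_iX_j^T-X_jX_i^T\|_1+\|X_i^TX_j-X_j^TX_i\|_1\big).$$

We find orthogonal matrices $U_n,U_m$ and real vectors $x^1,\dots,x^d$ such that

$$\|X_j-U_n^T(\operatorname{Diag}x^j)U_m\|\le c_d\sqrt\rho\qquad (j=1,\dots,d).$$

The constant is independent of $n$, $m$, the norms of the matrices, and the gaps between their singular values. The trace norm arises naturally here. For a pair $(X,Y)$, the number $\rho/2$ is the largest derivative of $\langle Y,\cdot\rangle$ along the orbit directions $XZ_m-Z_nX$, where $Z_n$ and $Z_m$ are skew-symmetric contractions.

This bound is a special case of Theorem 7.1. For bounded self-adjoint operators $A_1,\dots,A_d$ on a separable Hilbert space, that theorem gives commuting self-adjoint operators $A_j'$ with

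$$\max_j\|A_j-A_j'\|\le c_d\max_{i,j}\|A_iA_j-A_jA_i\|_1^{1/2}. \tag{2}$$

For two Hermitian matrices the operator norm of the commutator suffices. Pearcy and Shields [17] bounded the distance by a multiple of $(n\|A_1A_2-A_2A_1\|)^{1/2}$. Lin [14] proved that a dimension-free modulus exists for contractions, and Kachkovskiy and Safarov [12] removed the factor $n$ from the square root bound. Lin's theorem was extended to real matrices by Loring and Sørensen [15]. Herrera [11] extended it to further symmetries, including the one that encodes a pair of rectangular matrices.

For three Hermitian matrices, or two unitary ones, the analogous assertion is false [4, 19]. Positive dimension-free results in the operator norm restrict the joint spectrum or require an index to vanish; see [6, 7]. Other results measure the distance in the weaker normalized Hilbert–Schmidt norm; see [3, 9]. Inequality (2) needs no hypothesis on spectra or indices, and to our knowledge it is new for every $d\ge3$. It also determines, up to a factor depending on $d$, the best constant for $d\ge3$ complex Hermitian matrices when their commutators are measured in any unitarily invariant norm (Corollary 7.4). In particular, commutators of operator norm $\delta$ give the sharp order $\sqrt{n\delta}$.

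Two approaches suggest themselves, and neither gives (2). The Łojasiewicz inequality yields error bounds for polynomial equations, but with no uniformity in the dimension. Alternatively, one could split the space by a spectral projection of $A_1$ and use induction on $d$. However, the commutators of that projection are controlled only in the operator norm (Lemma 4.2), so the hypothesis is lost after one step.

We use the polar factor of $A_1+iA_2-\theta$ instead. Although polar factors depend discontinuously on the operator, a suitable shift $\theta$ keeps the commutators of this one small in the trace norm. We can therefore make a hole in the joint spectrum of each pair in turn, and postpone all spectral projections until the end. The shift is found by potential theory in $\mathbb R^4$.

Several ideas come from earlier work. Making holes by polar decomposition, and arguing in an algebra of sequences, are devices of Friis and Rørdam [8]; see also [12, 14]. The determinant in Section 3 was suggested by the construction of instantons in [2] and by the exponential formulae for hyponormal operators [16]. The dilation and averaging in Section 5 follow a standard method for approximate representations [5].

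## 2 Commutators and symmetries

Hilbert spaces are complex and separable, of finite or infinite dimension, and operators are bounded. Real matrices will be handled through complex conjugation. We write $[A,B]=AB-BA$ and $|T|=(T^*T)^{1/2}$. The trace norm is $\|T\|_1=\operatorname{tr}|T|$. For traces and Fredholm determinants see [18]. A *tuple* $A=(A_1,\dots,A_d)$ consists of $d\ge2$ self-adjoint operators on one space.

**Definition 2.1 (Residual)** The *residual* of a tuple $A$ is $\rho(A)=\max_{i,j}\|[A_i,A_j]\|_1$.

**Definition 2.2 (Symmetry)** A *symmetry* of $A$ is a unitary or antiunitary map $\Gamma$, together with signs $\eta_j=\pm1$, such that $\Gamma A_j\Gamma^{-1}=\eta_jA_j$ for all $j$. A tuple $A'$ *inherits the symmetries* of $A$ if every symmetry of $A$ is a symmetry of $A'$, with the same signs. A self-adjoint operator is *even* if it commutes with every such $\Gamma$.

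For a real Borel function $f$ we have $\Gamma f(A_j)\Gamma^{-1}=f(\eta_jA_j)$. Thus $\cos A_j$ is even, and an odd function of $A_j$ transforms as $A_j$ does.

**Lemma 2.3 (Commutator Estimates)** *Let $A,B$ be self-adjoint, $M$ an operator, $t$ real, and $f$ smooth and periodic. In either the operator norm or the trace norm,*

$$\|[e^{itA},M]\|\le|t|\,\|[A,M]\|,\qquad \|[f(A),M]\|\le c_f\|[A,M]\|.$$

*In the operator norm, $\|e^{i(A-B)}-e^{iA}e^{-iB}\|\le\|[A,B]\|$.*

**Proof.** For the first inequality, differentiate $e^{itA}Me^{-itA}$. The second follows by expanding $f$ in a Fourier series. For the third, the derivative of $e^{-it(A-B)}e^{itA}e^{-itB}$ has norm $\|[B,e^{itA}]\|$. ■

We need two classical facts. The first is the Hardy–Littlewood inequality, with the constant supplied by the Vitali covering lemma. Let $B(x,t)$ denote a closed ball.

**Proposition 2.4 (Maximal Inequality)** *Let $\nu$ be a finite positive measure on $\mathbb R^k$ and let $\kappa>0$. The set of $x$ such that $\nu(B(x,t))>\kappa t^k$ for some $t>0$ has length at most $6\nu(\mathbb R)/\kappa$ if $k=1$, and area at most $9\pi\nu(\mathbb R^2)/\kappa$ if $k=2$.*

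The second combines the removability of closed polar sets, the Riesz decomposition, and Liouville's theorem [1, Chapters 1, 4 and 5]. It applies because a plane in $\mathbb R^4$ is a polar set.

**Theorem 2.5 (Riesz Representation)** *Let $u\ge0$ be a $C^2$ function with $\Delta u\le0$ on the complement of a two-dimensional subspace of $\mathbb R^4$. Then there are a constant $h\ge0$ and a positive measure $\nu$ on $\mathbb R^4$ such that $u(x)=h+\int|x-y|^{-2}d\nu(y)$ on that complement.*

## 3 A superharmonic determinant

In this section $T$ is an operator and $D_+,D_-$ are positive trace class operators satisfying

$$T^*T+D_-=TT^*+D_+. \tag{3}$$

The equation is unchanged when a scalar is subtracted from $T$. For $(\theta,\lambda)\in\mathbb C^2$ with $\lambda\ne0$, set $S=T-\theta$ and

$$R_-=(S^*S+|\lambda|^2)^{-1},\qquad R_+=(SS^*+|\lambda|^2)^{-1},$$

$$u_\pm(\theta,\lambda)=\log\det(I+D_\pm R_\pm).$$

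The eigenvalues of $D_\pm R_\pm$ are nonnegative, so

$$0\le u_\pm\le\operatorname{tr}D_\pm R_\pm\le e^{u_\pm}-1. \tag{4}$$

**Theorem 3.1 (Superharmonicity)** *There are positive measures $\nu_\pm$ on $\mathbb C^2=\mathbb R^4$, of total mass at most $\operatorname{tr}D_\pm$, such that*

$$u_\pm(x)=\int\frac{d\nu_\pm(y)}{|x-y|^2}\qquad\text{for } x=(\theta,\lambda),\ \lambda\ne0.$$

**Proof.** Passing to adjoints interchanges the two cases, so we treat $u=u_-$. By (3) we may define

$$R=(S^*S+|\lambda|^2+D_-)^{-1}=(SS^*+|\lambda|^2+D_+)^{-1}.$$

The operators $E_\pm=R_\pm-R=RD_\pm R_\pm$ are positive, and they depend smoothly on $(\theta,\lambda)$ in the trace norm.

Write $Q=S^*S+|\lambda|^2$. For any first-order derivative $\partial$ we have $\partial R_-=-R_-(\partial Q)R_-$ and $\partial R=-R(\partial Q)R$. Since $(I+D_-R_-)^{-1}=QR$, the formula for the derivative of a determinant gives

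$$\partial u=-\operatorname{tr}\big(QRD_-R_-(\partial Q)R_-\big)=-\operatorname{tr}(E_-\,\partial Q).$$

The Wirtinger derivatives of $Q$ are

$$\partial_\theta Q=-S^*,\quad \partial_{\bar\theta}Q=-S,\quad \partial_\lambda Q=\bar\lambda I,\quad \partial_{\bar\lambda}Q=\lambda I.$$

Hence $\partial_\theta u=\operatorname{tr}E_-S^*$ and $\partial_\lambda u=-\bar\lambda\operatorname{tr}E_-$. We also have

$$\partial_{\bar\theta}E_-=R_-SR_--RSR=E_-SR_-+RSE_-,$$

$$\partial_{\bar\lambda}E_-=-\lambda(R_-^2-R^2)=-\lambda(E_-R_-+RE_-).$$

Differentiating once more, we obtain

$$\partial_{\bar\theta}\partial_\theta u=\operatorname{tr}E_-\big(-I+SR_-S^*+S^*RS\big),$$

$$\partial_{\bar\lambda}\partial_\lambda u=\operatorname{tr}E_-\big(-I+|\lambda|^2(R_-+R)\big).$$

Now use the identities

$$SR_-S^*=I-|\lambda|^2R_+,\qquad S^*RS=I-|\lambda|^2R_--S^*E_+S.$$

Adding the two second derivatives gives

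$$\tfrac14\Delta u=-\operatorname{tr}E_-\big(|\lambda|^2E_++S^*E_+S\big)\le0.$$

The Riesz Representation Theorem (2.5) therefore applies. By (4), $u(0,\lambda)\le|\lambda|^{-2}\operatorname{tr}D_-$. Letting $\lambda\to\infty$ shows that $h=0$, and Fatou's lemma bounds the total mass by $\operatorname{tr}D_-$. ■

A single measure thus governs the resolvent at all scales $\lambda$. This allows us to choose one shift that works at every scale.

**Proposition 3.2 (Resolvent Growth)** *Suppose $\operatorname{tr}D_++\operatorname{tr}D_-\le\mu$, where $0<\mu\le1/40$. Then there is $\theta$ with $|\theta|<1$ such that $T-\theta$ and its adjoint are injective and*

$$\int_0^\infty\operatorname{tr}(D_+R_++D_-R_-)\,d\lambda\le120\mu.$$

**Proof.** Let $\nu$ be the image of $\nu_++\nu_-$ under projection onto the $\theta$-plane, and let $u=u_++u_-$. For $\lambda,t>0$ and $\beta\in\mathbb C$,

$$\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{t^2+|\lambda e^{i\phi}-\beta|^2}
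=\frac1{\sqrt{(t^2+(\lambda-|\beta|)^2)(t^2+(\lambda+|\beta|)^2)}}
\le\frac1{t\sqrt{t^2+\lambda^2}}.$$

The function $u$ depends on its second argument only through the modulus. Averaging the formula of Theorem 3.1 therefore yields

$$u(\theta,\lambda)\le\int\frac{d\nu(\zeta)}{|\theta-\zeta|\sqrt{|\theta-\zeta|^2+\lambda^2}}. \tag{5}$$

Put $\kappa=10\mu\le1/4$. By the Maximal Inequality (2.4), a set of points $\theta$ of positive area in the unit disc satisfies

$$\nu(B(\theta,t))\le\kappa\min\{t^2,1\}\qquad\text{for all } t>0. \tag{6}$$

The spaces $\ker(T-\theta)\cap\ker(T-\theta)^*$ are mutually orthogonal, so only countably many are nonzero. Choose $\theta$ in the unit disc satisfying (6) for which this space is zero.

The kernel in (5) decreases with $|\theta-\zeta|$. Integrating over its level sets and using (6), we get

$$u(\theta,\lambda)\le\int_0^1\frac{2\kappa\,dt}{\sqrt{t^2+\lambda^2}}\le2\kappa\log(1+2/\lambda).$$

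By (4), and the convexity of $\kappa\mapsto a^{2\kappa}$ on $[0,1/4]$,

$$\operatorname{tr}(D_+R_++D_-R_-)\le e^u-1\le4\kappa\big(\sqrt{1+2/\lambda}-1\big)\le4\kappa\sqrt{2/\lambda}. \tag{7}$$

The integral over $(0,1)$ is thus at most $80\sqrt2\,\mu$. On $(1,\infty)$ the integrand is at most $\mu/\lambda^2$. This proves the estimate.

Suppose finally that $Sv=0$ for a unit vector $v$. Then $\langle D_-v,v\rangle\le\lambda^2\operatorname{tr}D_-R_-$, which tends to zero with $\lambda$ by (7). Equation (3) now forces $S^*v=0$, contrary to the choice of $\theta$. The same argument shows that $S^*$ is injective. ■

## 4 Polar factors and signs

We now estimate the commutators of two discontinuous functions of an operator. The first estimate is in the trace norm, and so it can be applied repeatedly.

**Theorem 4.1 (Polar Factor)** *Let $T$ be an operator and $M_1,\dots,M_p$ self-adjoint operators. Suppose that $\mu,r>0$ and*

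$$\|[T^*,T]\|_1+4\sum_l\|[T,M_l]\|_1\le\mu\le r^2/40.$$

*Then there is $\theta$ with $|\theta|<r$ such that the polar decomposition $T-\theta=U|T-\theta|$ has $U$ unitary and*

$$\|[U,M_l]\|_1\le40\mu/r\qquad(l=1,\dots,p).$$

*Any unitary or antiunitary map commuting with $\operatorname{Re}T$ and $\operatorname{Im}T$ also commutes with $\operatorname{Re}U$ and $\operatorname{Im}U$.*

**Proof.** Dividing all the operators by $r$, we may assume $r=1$. Let $C_\pm$ be the positive and negative parts of $[T^*,T]$, and set

$$D_\pm=C_\pm+\sum_l\big(|[T,M_l]|+|[T,M_l]^*|\big).$$

These satisfy (3), and their traces sum to at most $\mu$. Take $\theta$ from the Resolvent Growth Proposition (3.2). The operator $S=T-\theta$ is injective with dense range, so $U$ is unitary. Moreover

$$\Theta=\begin{pmatrix}0&S\\S^*&0\end{pmatrix}\quad\text{satisfies}\quad \operatorname{sign}\Theta=\begin{pmatrix}0&U\\U^*&0\end{pmatrix}.$$

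With $G_\lambda=(\Theta+i\lambda)^{-1}$, the spectral theorem gives

$$\operatorname{sign}\Theta=\lim_{L\to\infty}\frac1\pi\int_{1/L\le|\lambda|\le L}G_\lambda\,d\lambda$$

in the strong operator topology.

Fix $l$, and put $M=M_l\oplus M_l$ and $K=[\Theta,M]$. Then $K$ is skew-adjoint, and

$$|K|=|[T,M_l]^*|\oplus|[T,M_l]|\le D_+\oplus D_-.$$

We have $[G_\lambda,M]=-G_\lambda KG_\lambda$. Factor $K=|K|^{1/2}V|K|^{1/2}$ with $\|V\|\le1$. The Cauchy–Schwarz inequality for Hilbert–Schmidt operators gives

$$\|G_\lambda KG_\lambda\|_1\le\operatorname{tr}|K|(\Theta^2+\lambda^2)^{-1}\le\operatorname{tr}(D_+R_++D_-R_-).$$

The trace norm is lower semicontinuous under strong limits. Hence

$$2\|[U,M_l]\|_1=\|[\operatorname{sign}\Theta,M]\|_1\le\frac2\pi\,120\mu\le80\mu.$$

Now let $\Gamma$ commute with $\operatorname{Re}T$ and $\operatorname{Im}T$. If $\Gamma$ is unitary then $\Gamma S\Gamma^{-1}=S$, so $\Gamma U\Gamma^{-1}=U$ by uniqueness of the polar factor. If $\Gamma$ is antiunitary then $\Gamma S\Gamma^{-1}=S^*$, so $\Gamma U\Gamma^{-1}=U^*$. In both cases $\Gamma$ commutes with $(U+U^*)/2$ and $(U-U^*)/2i$. ■

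The second estimate is a form of the Carleson embedding inequality. Its conclusion is in the operator norm.

**Lemma 4.2 (Sign)** *Let $X,M_1,\dots,M_p$ be self-adjoint, let $\mu,r>0$, and suppose $\sum_l\|[X,M_l]\|_1\le\mu$. Then there is $t\in[-r,r]$, not an eigenvalue of $X$, such that*

$$\|[\operatorname{sign}(X-t),M_l]\|\le100\mu/r\qquad(l=1,\dots,p).$$

**Proof.** Put $W=\sum_l|[X,M_l]|$, and define a measure on $\mathbb R$ by $\nu(\Omega)=\operatorname{tr}W1_\Omega(X)$. Let $\kappa=4\mu/r$. By the Maximal Inequality (2.4), some $t\in[-r,r]$ that is not an eigenvalue satisfies $\nu(B(t,a))\le\kappa a$ for all $a>0$.

Set $L=|X-t|$ and $Q_k=1_{(2^k,2^{k+1}]}(L)$ for $k\in\mathbb Z$. Then $\sum_kQ_k=I$ and $\|W^{1/2}Q_k\|^2\le\kappa2^{k+1}$. For any vector $v$,

$$\|W^{1/2}e^{-sL}v\|\le\sqrt{2\kappa}\sum_k2^{k/2}e^{-s2^k}\|Q_kv\|.$$

Square and integrate. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$, we obtain

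$$\int_0^\infty\|W^{1/2}e^{-sL}v\|^2ds\le2\kappa\sum_{k,k'}2^{-|k-k'|/2}\|Q_kv\|\,\|Q_{k'}v\|\le12\kappa\|v\|^2. \tag{8}$$

Let $v$ and $w$ be unit vectors in the positive and negative spectral subspaces of $X-t$, respectively. The function $\langle M_le^{-sL}w,e^{-sL}v\rangle$ tends to zero as $s\to\infty$, and its derivative is $-\langle[X,M_l]e^{-sL}w,e^{-sL}v\rangle$. The commutator is skew-adjoint with modulus at most $W$, so this derivative is bounded in absolute value by

$$\|W^{1/2}e^{-sL}w\|\,\|W^{1/2}e^{-sL}v\|.$$

By (8), $|\langle M_lw,v\rangle|\le12\kappa$. Hence $\|[\operatorname{sign}(X-t),M_l]\|\le24\kappa$. ■

## 5 Simultaneous diagonalization

When all the spectra consist of integers, commutators that are small in the operator norm are enough. It will be important that the next estimate does not depend on the norms of the operators.

**Lemma 5.1 (Integer Spectra)** *Let $Z$ be a tuple of operators with integer spectra, and suppose $\|[Z_i,Z_j]\|\le\delta\le(4\pi d)^{-2}$ for all $i,j$. Then there is a commuting tuple $Z'$ with integer spectra that inherits the symmetries of $Z$ and satisfies $\|Z_j-Z_j'\|\le9d\delta$.*

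**Proof.** Choose an integer $L\ge\max_j\|Z_j\|$ and put $\Lambda=\{-L,\dots,L\}^d$. Let $Q_j(a)$ be the spectral projection of $Z_j$ at $a$. Define an isometry $V$ from the underlying space $H$ into $\ell^2(\Lambda;H)$ by

$$(Vv)_k=Q_1(k_1)\cdots Q_d(k_d)v.$$

Let $N_j$ be multiplication by $k_j$, and put $F_j=N_jV-VZ_j$.

The vectors $(Vv)_k$ are the Fourier coefficients of the function $e^{is_1Z_1}\cdots e^{is_dZ_d}v$ on $[-\pi,\pi]^d$. Since $N_j$ corresponds to $-i\partial/\partial s_j$, the vector $F_jv$ corresponds to

$$e^{is_1Z_1}\cdots e^{is_jZ_j}\big[Z_j,\ e^{is_{j+1}Z_{j+1}}\cdots e^{is_dZ_d}\big]v.$$

Lemma 2.3 and Parseval's identity give $\|F_j\|\le\pi d\delta$.

The projection $P=VV^*$ satisfies $[N_j,P]=F_jV^*-VF_j^*$. Its block diagonal part $\bar P$ is the average of $e^{is\cdot N}Pe^{-is\cdot N}$ over $[-\pi,\pi]^d$. Thus

$$\|\bar P-P\|\le2\pi^2d^2\delta\le1/8.$$

The projection $P'=1_{(1/2,\infty)}(\bar P)$ commutes with every $N_j$, and $\|P'-P\|\le1/4$. Consequently $P'$ maps the range of $P$ bijectively onto the range of $P'$, and $G=V^*P'V$ has spectrum in $[3/4,1]$. So $W=P'VG^{-1/2}$ is a unitary map onto the range of $P'$. The operators $Z_j'=W^*N_jW$ therefore commute and have integer spectra.

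Direct calculation gives

$$Z_j'-Z_j=[G^{1/2},Z_j]G^{-1/2}+G^{-1/2}V^*P'F_jG^{-1/2},$$

$$[G,Z_j]=F_j^*P'V-V^*P'F_j.$$

Expanding $G^{1/2}$ in powers of $I-G$ shows that $\|[G^{1/2},Z_j]\|\le\|[G,Z_j]\|/\sqrt3$. Hence $\|Z_j'-Z_j\|\le\frac83\|F_j\|\le9d\delta$.

Given a symmetry $(\Gamma,\eta)$ of $Z$, define $(\hat\Gamma w)_k=\Gamma w_{(\eta_1k_1,\dots,\eta_dk_d)}$. Then $\hat\Gamma V=V\Gamma$ and $\hat\Gamma N_j\hat\Gamma^{-1}=\eta_jN_j$. The map $\hat\Gamma$ commutes with $P$ and permutes the blocks, so it commutes with $\bar P$ and $P'$. It follows that $\hat\Gamma W=W\Gamma$, and so $\Gamma Z_j'\Gamma^{-1}=\eta_jZ_j'$. ■

## 6 Almost commuting signs

To apply Lemma 5.1 we would like to round each $A_j$ to the nearest multiple of $\pi$. The discontinuities of this rounding lie at the zeros of $\cos A_j$. Lemma 4.2 handles one discontinuity at a time, so we first arrange that no two of them meet.

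Throughout this section we fix $d$ and a sequence of tuples $A^q$, on spaces $H^q$, with $\rho(A^q)\to0$. The norms $\|A^q_j\|$ need not be bounded in $q$. We suppress the index $q$, take all limits as $q\to\infty$, and discard finitely many terms when necessary.

Let $\mathcal Q$ be the $C^*$-algebra of bounded sequences of operators on the spaces $H^q$, modulo sequences that tend to zero in the operator norm. Write $\dot X$ for the class of a bounded sequence $X$. Let $w_j$ be the class of $e^{iA_j}$, and let $a_j=\operatorname{Re}w_j$ be the class of $\cos A_j$. We regard elements of a commutative $C^*$-subalgebra of $\mathcal Q$ as continuous functions on its spectrum, so that inequalities can be checked pointwise.

**Theorem 6.1 (Separation)** *There are bounded sequences $X_1,\dots,X_d$ of even self-adjoint operators such that*

(i) *all commutators among $A_1,\dots,A_d,X_1,\dots,X_d$ tend to zero in the trace norm;*

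(ii) *$\dot X_ja_j\ge a_j^2$ for every $j$;*

(iii) *$\dot X_i^2+\dot X_j^2\ge1$ whenever $i\ne j$.*

**Proof.** The choice $X_j=\cos A_j$ satisfies (ii), and it satisfies (i) by Lemma 2.3. We obtain (iii) for one pair at a time, preserving what has already been achieved. For convenience, call the current pair $(1,2)$.

Apply the Polar Factor Theorem (4.1) to $T=X_1+iX_2$, with the $M_l$ running through all the $A_k$ and $X_k$. By (i) we may take positive numbers $\mu\to0$ and $r=\mu^{1/3}$. We obtain scalars $\theta\to0$ and unitaries $U$ with $T-\theta=U|T-\theta|$. The commutators of $U$, and hence of $U^*$, with all the $A_k$ and $X_k$ tend to zero in the trace norm. Replace $X_1,X_2$ by

$$\tilde X_1=X_1+\operatorname{Re}U,\qquad \tilde X_2=X_2+\operatorname{Im}U.$$

These sequences are bounded and even. Since $\operatorname{Re}U$ and $\operatorname{Im}U$ commute, property (i) persists.

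The elements $\dot U$, $\dot X_k$ and $w_k$ generate a commutative $C^*$-algebra, and $\dot T=\dot U|\dot T|$. Therefore

$$\dot X_1=|\dot T|\operatorname{Re}\dot U,\qquad \dot X_2=|\dot T|\operatorname{Im}\dot U,$$

while the classes of $\tilde X_1$ and $\tilde X_2$ are

$$(1+|\dot T|)\operatorname{Re}\dot U,\qquad(1+|\dot T|)\operatorname{Im}\dot U.$$

Their squares sum to $(1+|\dot T|)^2\ge1$, which is (iii) for the current pair. At each point the replacement does not decrease the modulus of either coordinate, and it preserves the sign of a nonzero coordinate. So it preserves (ii), and also (iii) for the pairs treated earlier. The process ends after $d(d-1)/2$ steps. ■

**Theorem 6.2 (Commuting Signs)** *There are sequences $J_1,\dots,J_d$ of even self-adjoint unitaries such that, for all $i$ and $j$,*

$$\|[J_i,A_j]\|\to0,\qquad\|[J_i,J_j]\|\to0,\qquad \dot J_ja_j\ge0.$$

**Proof.** Take the $X_j$ from the Separation Theorem (6.1). Apply the Sign Lemma (4.2) to each $X_j$, with the $M_l$ running through all the $A_k$ and $X_k$, with $\mu\to0$, and with $r=\sqrt\mu$. This gives $J_j=\operatorname{sign}(X_j-t_j)$, where $t_j\to0$. The commutators of $J_j$ with the $A_k$ and $X_k$ tend to zero in the operator norm. Each $J_j$ is even, and $\dot J_j\dot X_j=|\dot X_j|$.

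Since $\dot J_j$ commutes with $\dot X_i$, it commutes with $|\dot X_i|$. Hence

$$\dot X_i[\dot J_i,\dot J_j]=[\dot X_i\dot J_i,\dot J_j]=[\,|\dot X_i|,\dot J_j]=0.$$

Likewise $\dot X_j[\dot J_i,\dot J_j]=0$. For $i\ne j$ the element $\dot X_i^2+\dot X_j^2$ is invertible, so $[\dot J_i,\dot J_j]=0$.

Finally, work in the commutative algebra generated by $\dot J_j$, $\dot X_j$ and $w_j$. Wherever $a_j\ne0$, property (ii) shows that $\dot X_j$ is nonzero and has the sign of $a_j$. The same is then true of $\dot J_j$. ■

**Corollary 6.3 (Rounding)** *There are tuples $Z$ with spectra in $\pi\mathbb Z$ that inherit the symmetries of $A$ and satisfy*

$$\|[Z_i,Z_j]\|\to0,\qquad\limsup\|A_j-Z_j\|\le2.$$

**Proof.** Fix a smooth, odd, $2\pi$-periodic function $f$ with $|f|\le2$ and $f(x)=x$ on $[-\pi/2,\pi/2]$. The function $f(x+\pi)$ is also odd. With $P_j^\pm=(I\pm J_j)/2$, define

$$B_j=P_j^+f(A_j)P_j^++P_j^-f(A_j+\pi)P_j^-,\qquad Y_j=A_j-B_j.$$

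Then $\|B_j\|\le2$, and $Y$ inherits the symmetries of $A$.

Theorem 6.2 and Lemma 2.3 give $\|[B_i,A_j]\|\to0$ for all $i,j$. The classes $\dot B_j$ lie in the commutative algebra generated by the $w_k$ and $\dot J_k$, so $\|[B_i,B_j]\|\to0$. Hence $\|[Y_i,Y_j]\|\to0$.

Consider a point in the spectrum of that algebra at which $w_j=e^{i\alpha}$. If $\dot J_j=1$ there, then $\cos\alpha\ge0$ and $e^{i\dot B_j}=e^{if(\alpha)}=e^{i\alpha}$. If $\dot J_j=-1$, then $\cos(\alpha+\pi)\ge0$ and $e^{i\dot B_j}=-e^{i\alpha}$. Thus $w_je^{-i\dot B_j}=\dot J_j$.

By the last inequality of Lemma 2.3, the class of $e^{iY_j}$ is also $\dot J_j$. It follows that $\|e^{2iY_j}-I\|\to0$, so the spectrum of $Y_j$ lies within $o(1)$ of $\pi\mathbb Z$. Put

$$Z_j=Y_j-\tfrac12f(2Y_j).$$

For large $q$ its spectrum lies in $\pi\mathbb Z$, and $\|Z_j-Y_j\|\to0$. It is an odd function of $Y_j$, so the symmetries are inherited. Two applications of Lemma 2.3 bound $\|[Z_i,Z_j]\|$ by a fixed multiple of $\|[Y_i,Y_j]\|$. ■

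## 7 The main result

Section 6 placed no uniform bound on the norms of the operators. We can therefore turn its qualitative conclusion into a square root estimate by rescaling.

**Theorem 7.1 (Error Bound)** *For every $d$ there is a constant $c_d$ with the following property. Let $A_1,\dots,A_d$ be bounded self-adjoint operators on a separable Hilbert space, with trace class commutators. Then there is a commuting tuple $A'$ that inherits the symmetries of $A$ and satisfies*

$$\max_j\|A_j-A_j'\|\le c_d\,\rho(A)^{1/2}.$$

*If $\rho(A)>0$, the operators $A_j'$ can be chosen diagonal in a common orthonormal basis.*

**Proof.** We claim that for some $\rho_0=\rho_0(d)>0$, every tuple with $\rho(A)\le\rho_0$ is within distance $3$ of a commuting tuple that has finite spectra and inherits its symmetries.

If not, there is a sequence of counterexamples with $\rho(A)\to0$. Apply the Rounding Corollary (6.3) to this sequence, and then the Integer Spectra Lemma (5.1) to $Z/\pi$. We obtain tuples of the required kind within distance $2+o(1)$ of $A$, a contradiction.

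If $\rho(A)>0$, apply the claim to $(\rho_0/\rho(A))^{1/2}A$ and scale back. This gives $c_d=3/\sqrt{\rho_0}$. If $\rho(A)=0$, take $A'=A$. ■

**Corollary 7.2 (Simultaneous Singular Value Decomposition)** *Let $X_1,\dots,X_d$ be real or complex $n\times m$ matrices with $n\le m$, and put*

$$\rho=\max_{i,j}\big(\|X_iX_j^*-X_jX_i^*\|_1+\|X_i^*X_j-X_j^*X_i\|_1\big).$$

*There are unitary matrices $U_n,U_m$, orthogonal in the real case, and vectors $x^j\in\mathbb R^n$ such that*

$$\|X_j-U_n^*(\operatorname{Diag}x^j)U_m\|\le c_d\sqrt\rho\qquad(j=1,\dots,d).$$

**Proof.** The tuple

$$A_j=\begin{pmatrix}0&X_j\\X_j^*&0\end{pmatrix}$$

has residual $\rho$. The matrix $\Gamma=I_n\oplus(-I_m)$ is a symmetry with all signs negative. In the real case, entrywise conjugation is a symmetry with all signs positive. The commuting tuple $A'$ from Theorem 7.1 therefore has the same block form, with blocks $X_j'$ over the same field.

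Work over that field. The map $\Gamma$ interchanges the joint eigenspaces of $A'$ for $z$ and $-z$, where $z\in\mathbb R^d$. Choose one eigenspace from each pair with $z\ne0$. Let the vectors $(p_k,q_k)$ form an orthonormal basis of joint eigenvectors for the sum of the chosen spaces, with eigenvalues $z^k$.

These vectors are orthogonal to all the $(p_l,-q_l)$. So both $\{\sqrt2p_k\}$ and $\{\sqrt2q_k\}$ are orthonormal systems, and $X_j'q_k=z_j^kp_k$. If $v$ is orthogonal to every $q_k$, then $(0,v)$ lies in the joint kernel, so $X_j'v=0$. Completing the two systems to orthonormal bases diagonalizes every $X_j'$. ■

**Note 7.3** Theorem 7.1 applies, with the same constant, in any space of Hermitian matrices defined by relations $\Gamma A\Gamma^{-1}=\pm A$. Examples are the real symmetric matrices, the quaternionic Hermitian matrices, and $i$ times the real skew-symmetric matrices. For this question, therefore, eigenvalues and singular values admit the kind of common treatment anticipated in the introduction of [13].

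For a tuple $A$, let $\operatorname{dist}A$ be the infimum of $\max_j\|A_j-A_j'\|$ over commuting tuples $A'$. The lower bound in the next result uses the well-known spin example; see [10].

**Corollary 7.4 (Unitarily Invariant Norms)** *Let $d\ge3$ and $n\ge2$, and let $\Psi$ be a unitarily invariant norm on the complex $n\times n$ matrices. Let $\gamma$ be the least constant such that*

$$(\operatorname{dist}A)^2\le\gamma\max_{i,j}\Psi([A_i,A_j])$$

*for all $d$-tuples of Hermitian matrices. Then*

$$\frac{n}{36\,\Psi(I)}\le\gamma\le\frac{c_d^2\,n}{\Psi(I)}.$$

*In particular, for the Schatten $p$-norm $\gamma$ has exact order $n^{1-1/p}$.*

**Proof.** Averaging the singular values of a matrix $C$ over cyclic permutations shows that $\|C\|_1\Psi(I)/n\le\Psi(C)$. The upper bound follows from Theorem 7.1.

For the lower bound, let $L_1,L_2,L_3$ be the spin matrices of spin $s=(n-1)/2$, and set the other matrices to zero. We have $\|L_j\|=s$ and $[L_1,L_2]=iL_3$, together with the cyclic permutations of this relation. Hence $\Psi([L_i,L_j])\le s\Psi(I)$.

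Let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices. By the Clebsch–Gordan decomposition, $\sum_jL_j\otimes\tau_j$ has the eigenvalue $s$ with multiplicity $n+1$. For commuting Hermitian $L_j'$, the matrix $\sum_jL_j'\otimes\tau_j$ is unitarily equivalent to a direct sum of $n$ traceless $2\times2$ blocks. It thus has at most $n$ positive eigenvalues. Weyl's inequality gives $\sum_{j\le3}\|L_j-L_j'\|\ge s$. So the distance is at least $s/3$, and

$$\gamma\ge\frac{s}{9\Psi(I)}\ge\frac{n}{36\Psi(I)}.\qquad■$$

Thus, for $d\ge3$, a family of unitarily invariant norms gives a dimension-free bound exactly when it dominates a fixed multiple of the trace norm.

**Corollary 7.5 (Unitary Operators)** *Let $U_1,\dots,U_d$ be unitary operators on a separable Hilbert space with $\|[U_i,U_j]\|_1\le\rho$. Then there are commuting unitaries $U_j'$ with $\|U_j-U_j'\|\le4c_{2d}\sqrt\rho$.*

**Proof.** Since $\|[U_i,U_j^*]\|_1=\|[U_i,U_j]\|_1$, the real and imaginary parts form a $2d$-tuple with residual at most $\rho$. Theorem 7.1 yields commuting normal operators $N_j$ with $\|N_j-U_j\|\le\beta$, where $\beta=2c_{2d}\sqrt\rho$. The spectrum of $|N_j|$ lies within $\beta$ of $1$. Take $U_j'=g(N_j)$, where $g(z)=z/|z|$ and $g(0)=1$. Then $\|U_j'-N_j\|\le\beta$. ■

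**Note 7.6** We record how far Theorem 7.1 can be improved.

(i) Homogeneity forces the exponent $1/2$.

(ii) In infinite dimensions the errors $A_j-A_j'$ cannot always be made compact, so no Schatten norm of finite order can replace the operator norm. Indeed, the real and imaginary parts of the unilateral shift have a commutator of rank one, but the shift has Fredholm index $-1$ and so is not a compact perturbation of a normal operator.

(iii) The constant must grow with $d$. For $d\ge3$, let $P_1,\dots,P_d$ be the projections onto the lines through the vertices of a regular simplex centred at the origin of $\mathbb R^{d-1}$. Their residual is at most $2/(d-1)$. A commuting tuple within distance $1/8$ would have commuting rank-one spectral projections within $1/4$ of the $P_j$. Two of these would coincide, whereas $\|P_i-P_j\|\ge\sqrt3/2$. Hence $c_d\ge\sqrt{d-1}/12$. Our argument by contradiction gives no explicit upper bound for $c_d$.

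(iv) The lower bound in Corollary 7.4 uses complex matrices. We do not claim that the trace norm is necessary for real ones.
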